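\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\rate}{rate}

\begin{document}

\title{\bf Syzygies of Unimodular N-Fold Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A solution of a symmetric $n$-fold integer program expresses a given vector as a sum of $n$ integer points of a polytope $P$. When $P$ is defined by a totally unimodular matrix and integer data, linear conditions decide whether a solution exists. We show that the relations among the solutions, of every order, then obey bounds that depend neither on the matrix nor on the dimension: over any field, the toric ring of $P$ has Backelin rate at most two. Hence the ring of $cP$ is Koszul for every integer $c\geq2$, and the minimal $p$-th syzygies of the ring of $P$ have degree at most $3p$. These bounds are best possible. For flow polytopes, which include the Birkhoff and transportation polytopes, the degree is at most $2p+1$. We also treat totally unimodular programs with $t$ brick types. In particular, for $l\times m\times n$ line-sum tables with $t$ layer types, minimal $p$-th syzygies involve $O(p)$ layers, with a constant depending only on the two smallest of $l,m,t$.
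\end{abstract}

\section{Introduction}

We are interested in the structure of the set of all $3$-way tables with prescribed line-sums,
$$\Big\{x\in\Z_+^{l\times m\times n}\ :\ \sum_i x_{i,j,k}=e_{j,k}\,,\ \sum_j x_{i,j,k}=f_{i,k}\,,\ \sum_k x_{i,j,k}=g_{i,j}\Big\}\ .$$
View a table as a sequence of $n$ {\em layers} of size $l\times m$. Two layers have the same {\em type} if their prescribed row and column sums agree. Onn and Sarrabezolles \cite{OS} showed that adding up the layers of each type reduces a problem with $t$ types to an $l\times m\times t$ problem, however huge $n$ may be. Faster and more general algorithms for finding a table followed in \cite{Onn,KKLMO}.

The theory behind these algorithms grew out of a question about all the tables at once: how many layers must be changed at a time in order to walk from any table to any other? The answer is bounded for fixed $l,m$, see \cite{AT,SS}, and no Markov basis of bounded degree exists for $l=3$ and variable $m,n$, see \cite{DO1}. With a single type, however, three layers suffice for all $l$ and $m$. For layers that are permutation matrices this was conjectured in \cite{DE} and proved in \cite{YOT}; in the language of edge colorings it goes back to \cite{AM}. It was extended to flow and transportation polytopes in \cite{DJ}, see also \cite{KOT}.

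This is the first of a sequence of questions. Let the {\em solution complex} $\Delta$ of a feasible problem be the simplicial complex whose faces are the sets of distinct layers that occur together in some table. For $c\geq2$, moves on $c$ layers suffice for all $g$ and all multiplicities of the types exactly when $\Delta$ is connected whenever $n>c$. The higher homology of $\Delta$ records the minimal relations among the moves, the relations among those, and so on. We bound all of them. Throughout, $K$ is an arbitrary field.

\begin{theorem}\label{Tables}
Let $\Delta$ be the solution complex of a feasible $l\times m\times n$ line-sum problem with $t$ types, and let $p\geq1$. If $t=1$ then $\tilde H_{p-1}(\Delta;K)=0$ for $n>2p+1$. For any $t$, the same holds for $n>cp$, where $c$ depends only on the two smallest of $l,m,t$.
\end{theorem}

Our main results concern arbitrary totally unimodular matrices. Let $A$ be such a matrix with $d$ columns. For $k=1,\dots,t$ let $b^k,l^k,u^k$ be integer vectors such that the polytope
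$$P_k\ :=\ \{z\in\R^d\ :\ Az=b^k\,,\ l^k\leq z\leq u^k\}$$
is nonempty. Its integer points, labeled by $k$, are the {\em bricks} of type $k$. Given $a\in\Z^d$ and $n=n_1+\cdots+n_t$, the {\em $n$-fold program} asks for bricks $x^1,\dots,x^n$ with sum $a$, of which $n_k$ have type $k$. Its constraint matrix $A^{[n]}$ is that of the map $x\mapsto(\sum_i x^i,Ax^1,\dots,Ax^n)$. The program is {\em symmetric} if $t=1$, and we then write $P$ for $P_1$. The reduction in \cite{OS} rests on the following form of the integer decomposition property of Baum and Trotter \cite{BT}, which also holds with infinite bounds, see \cite[Lemma 2.1]{OS}.

\begin{proposition}\label{IDP}
For $n\geq1$, every integer point of $nP$ is a sum of $n$ integer points of $P$.
\end{proposition}

All programs with the given types are encoded by the {\em toric ring}
$$R\ :=\ K[\,X^zY_k\ :\ z\in P_k\cap\Z^d,\ k=1,\dots,t\,]\ ,$$
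graded by the number of bricks. It contains $X^aY_1^{n_1}\cdots Y_t^{n_t}$ if and only if the corresponding program is feasible. For $t=1$ we denote it by $K[P]$. By Proposition \ref{IDP}, its monomials of degree $n$ are then indexed by the integer points of $nP$.

For a graded module $M$ over a graded algebra $Q$ put
$$\tau_i^Q(M)\ :=\ \max\{n\ :\ \Tor_i^Q(M,K)_n\neq0\}\ ,$$
with $\max\emptyset=-\infty$. Let $S$ be the polynomial ring with one variable per brick, and write $\tau_p(R):=\tau_p^S(R)$. This is the largest degree of a minimal $p$-th syzygy of $R$; in particular $\tau_1(R)$ is the largest degree of a minimal generator of the toric ideal. If $\Delta$ is the solution complex of a feasible program, defined as for tables, then by \cite[Theorem 9.2]{MS},
\begin{equation}\label{Betti}
\Tor_p^S(R,K)_{(a,n_1,\dots,n_t)}\ \cong\ \tilde H_{p-1}(\Delta;K)\ .
\end{equation}
Following Backelin \cite{Bac}, $\rate R$ is the least $\rho\geq1$ such that
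$$\tau_i^R(K)\ \leq\ \rho(i-1)+1\quad\mbox{for all }i\geq1\ .$$
The ring is {\em Koszul} if its rate is $1$, that is, if $K$ has a linear resolution over it. It has {\em property $N_c$} if $\tau_p(R)\leq p+1$ for $1\leq p\leq c$. Here is our main theorem.

\begin{theorem}\label{Main}
Let $P$ be a nonempty polytope defined by a totally unimodular matrix and integer data. Then $\rate K[P]\leq2$. Consequently:
\begin{enumerate}
\item[(a)] $K[cP]$ is Koszul for every integer $c\geq2$;
\item[(b)] $\tau_p(K[P])\leq3p$ for every $p\geq1$;
\item[(c)] $K[cP]$ has property $N_c$ for every integer $c\geq3$.
\end{enumerate}
Part (a) can fail for $c=1$, and for every $p$ some such $P$ attains equality in (b).
\end{theorem}

For comparison, the general results on lattice polytopes give Koszulness of $K[cP]$ for $c\geq\dim P$, see \cite{BGT}, and property $N_p$ for $c\geq\dim P+p-1$, see \cite{HSS}. The three-layer theorems quoted above are the case $p=1$ of (b) for flow polytopes. We know of no published dimension-free bound on the rate, or on $\tau_p$ for any $p\geq2$, even for Birkhoff polytopes. For these and all other flow polytopes we prove more.

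\begin{theorem}\label{Flows}
If $A$ is the incidence matrix of a digraph or of a bipartite graph, then $\tau_p(K[P])\leq2p+1$ for every $p\geq1$.
\end{theorem}

With two or more types there is no absolute bound. Still, the reduction of \cite{OS} from $n$ bricks to $t$ has a counterpart for syzygies. Recall that the {\em Graver basis} of a matrix consists of those nonzero integer vectors of its kernel which are not sign-compatible sums of two such vectors. Let $\gamma(A,t)$ be the largest $1$-norm in the Graver basis of $A^{[t]}$, or $0$ if that basis is empty, as it is for $t=1$.

\begin{theorem}\label{Types}
Let $R$ be the toric ring of $t$ brick types over a totally unimodular matrix $A$, and let $\rho:=\max\{2,\gamma(A,t)\}$. Then $\rate R\leq\rho$, and $\tau_p(R)\leq(\rho+1)p$ for every $p\geq1$.
\end{theorem}

Section 2 proves Theorem \ref{Flows}, by showing that in the relevant range the homology of the solution complex does not depend on the right-hand side. Section 3 shows that rate at most two survives cutting polytopes and gluing them. Section 4 combines these results with Seymour's decomposition to prove Theorem \ref{Main}. Section 5 treats several types, and Section 6 returns to tables.

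\section{Flows}

Let $E$ be the arc set of a loopless digraph having at least one arc from each vertex to each other vertex. We identify an arc $e$ with its unit vector in $\Z^E$. The incidence map $\partial$ sends an arc from $v$ to $v'$ to $\one_{v'}-\one_v$. Fix a nonzero integer vector $b$ on the vertices with coordinate sum zero. In this section a {\em brick} is any $z\in\Z_+^E$ with $\partial z=b$.

For a finite set $\sigma$ of bricks let $\Sigma\sigma$ be its sum. For every $a\in\Z_+^E$, feasible or not, put
$$\Delta(a):=\{\sigma\ :\ \Sigma\sigma\leq a\}\ ,\qquad H_p(a):=\tilde H_{p-1}(\Delta(a);K)\ .$$
So $H_p$ is computed from sets of $p$ bricks, it vanishes for $p<0$, and $H_0(a)=0$ means that some brick lies below $a$. If $c\leq a$ then $\Delta(c)\subseteq\Delta(a)$. We write $H_p(a,c)$ for the homology of this pair, with the same shift of index.

\begin{lemma}\label{Relative}
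If $a_e\geq1$ then
$$H_p(a,a-e)\ \cong\ \bigoplus_\sigma H_{p-|\sigma|}(a-\Sigma\sigma)\ ,$$
where $\sigma$ runs over the faces of $\Delta(a)$ with $(\Sigma\sigma)_e=a_e$ and $z_e>0$ for all $z\in\sigma$. On a summand with $\sigma=\{z\}$, the connecting map to $H_{p-1}(a-e)$ is induced by $\Delta(a-z)\subseteq\Delta(a-e)$.
\end{lemma}

\begin{proof}
The relative chains have as a basis the faces that use all $a_e$ units of $e$. Such a face is uniquely $\sigma\uplus\sigma'$, where $\sigma$ consists of its bricks that use $e$, and $\sigma'$ is an arbitrary face of $\Delta(a-\Sigma\sigma)$. Removing a member of $\sigma$ gives a face of $\Delta(a-e)$, so the relative boundary acts on $\sigma'$ alone. This gives the direct sum. The last claim holds since the boundary of the cone with apex $z$ over a cycle is that cycle.
\end{proof}

Fix a root vertex $w$, and let $F_n$ be the set of all $a\in\Z_+^E$ such that
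$$\partial a\ =\ nb+\one_v-\one_w$$
for some vertex $v$, called the {\em tip} of $a$. We allow $v=w$. Two members of $F_n$ are {\em adjacent} if they differ by a unit vector. Adding a unit on an arc that leaves the tip, or removing a unit from an arc that enters it, gives an adjacent member whose tip is the other end of that arc.

Moving a single defect along a path is the device used in \cite{JM} for Latin squares and in \cite{YOT} for Markov bases. Here we move the defect in the right-hand side of the program rather than in a solution.

\begin{lemma}\label{Vanishing}
If $p\geq0$, $n\geq2p+2$ and $a\in F_n$, then $H_p(a)=0$.
\end{lemma}

\begin{proof}
We use induction on $p$. Let $p=0$. If the tip of $a$ is $w$, then $a$ is a sum of $n$ bricks by Proposition \ref{IDP}. Otherwise let $e$ be an arc from the tip to $w$. Then $a+e$ is a sum of $n\geq2$ bricks, of which at most one uses all $a_e+1$ units of $e$. In both cases some brick lies below $a$.

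Now let $p\geq1$ and $n\geq2p+2$. We proceed in four steps.

\medskip\noindent{\em Step 1. If $n'\geq2p+1$, $c\in F_{n'}$ and $c_e\geq1$, then $H_p(c-e)\to H_p(c)$ is onto.}

Consider a summand of $H_p(c,c-e)$ in Lemma \ref{Relative}, and put $s:=|\sigma|\geq1$. We have $c-\Sigma\sigma\in F_{n'-s}$ and $n'-s\geq2(p-s)+2$. So the summand vanishes by induction.

\medskip\noindent{\em Step 2. If $a\in F_n$, $c\in F_{n-1}$ and $c\leq a$, then $H_p(c)\to H_p(a)$ is zero.}

By Step 1 with $n'=n-1$, adjacent members of $F_{n-1}$ that lie below $a$ have the same image in $H_p(a)$. Let $v$ be the tip of $a$ and $v'$ the tip of $c$. By the case $p=0$ there is a brick $z\leq a$. The vector $h:=(a-z)-c$ satisfies $\partial h=\one_v-\one_{v'}$. By flow decomposition there is a simple path from $v'$ to $v$, possibly empty, on whose forward arcs $h$ is positive and on whose backward arcs $h$ is negative.

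Move the tip of $c$ along this path. Each coordinate stays between its values in $c$ and in $a-z$, so we pass through adjacent members of $F_{n-1}$ below $a$. We may therefore assume that $c$ has tip $v$. Then $a-c$ is a brick, and $\sigma\cup\{a-c\}\in\Delta(a)$ for all $\sigma\in\Delta(c)$. So $\Delta(c)$ lies in a cone inside $\Delta(a)$, and the map is zero.

\medskip\noindent{\em Step 3. If $a$ and $a+e$ both lie in $F_n$, then $H_p(a)\to H_p(a+e)$ is bijective.}

It is onto by Step 1. Its kernel is the image of
$$H_{p+1}(a+e,a)\ \cong\ \bigoplus_\sigma H_{p+1-|\sigma|}(a+e-\Sigma\sigma)\ .$$
A summand with $s:=|\sigma|\geq2$ vanishes by induction, since $n-s\geq2(p+1-s)+2$. A summand with $\sigma=\{z\}$ maps to zero by Step 2, applied to $c:=a+e-z$.

\medskip\noindent{\em Step 4. $H_p(a)=0$ for all $a\in F_n$.}

Let $z^0$ be a brick supported on a forest, that is, a vertex of $\{z\geq0:\partial z=b\}$. No other brick lies below $nz^0$. So $\Delta(nz^0)$ is a point, and $H_p(nz^0)=0$. By Step 3 it suffices to join $a$ to $nz^0$ through adjacent members of $F_n$.

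First move the tip of $a$ to $w$, adding a unit on one arc if needed. Now $nz^0-a$ is an integer circulation, hence a sign-compatible sum of signed cycles. We add these cycles one at a time. If a cycle contains $w$, move the tip around it. If not, add a unit on an arc from $w$ to the cycle, move the tip around the cycle, and remove that unit. By sign-compatibility, all vectors along the way are nonnegative.
\end{proof}

\noindent{\bf Theorem \ref{Flows}}
{\em If $A$ is the incidence matrix of a digraph or of a bipartite graph, then $\tau_p(K[P])\leq2p+1$ for every $p\geq1$.}

\begin{proof}
The bipartite case reduces to the directed one by negating the rows of one side. Translate $P$ so that its lower bounds are zero. Replace each arc $e$ from $v$ to $v'$ by a new vertex that sends $z_e$ to $v'$ and $u_e-z_e$ to $v$. This identifies $P$, together with its integer points, with a polytope $\{z\geq0:\partial z=b\}$ over an acyclic digraph $G$. If $b=0$ then $P$ is a point and there is nothing to prove.

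Otherwise add arcs to $G$ to obtain a digraph as above. Let $a$ be an integer point of $nP$, extended by zeros, so that $a\in F_n$. All bricks below $a$ are supported on $G$. Since $G$ is acyclic, $n$ bricks with sum at most $a$ have sum exactly $a$, so no face of $\Delta(a)$ has more than $n$ members. By Proposition \ref{IDP} every face extends to a solution. Thus $\Delta(a)$ is the solution complex, and the theorem follows from (\ref{Betti}) and Lemma \ref{Vanishing}.
\end{proof}

The bound is attained for $p=1$ by the $3\times3$ Birkhoff polytope, and it is within one of the best bound for every $p$. Indeed, send a unit of flow through $p$ parallel branches, each made of two double arcs in series. The ring is a complete intersection of $p$ quadrics, so $\tau_p=2p$.

\section{Operations}

An {\em algebra} will mean a commutative graded $K$-algebra generated by finitely many elements of degree one. Modules and maps are graded. A {\em retract} of $R$ is a subalgebra $R'$ together with a homomorphism $R\to R'$ that fixes $R'$. We first collect four standard facts. For (ii) see \cite[Section 1]{ACI}; part (iii) is due to Herzog \cite{Her}.

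\begin{lemma}\label{Standard}
\begin{enumerate}
\item[(i)] If $\cdots\to C_1\to C_0\to M\to0$ is an exact sequence of $R$-modules, then $\tau^R_j(M)\leq\max_{0\leq i\leq j}\tau^R_{j-i}(C_i)$.
\item[(ii)] If $R$ is a quotient of an algebra $Q$ of rate at most $\rho$, and $\tau_j^Q(R)\leq\rho j+1$ for all $j\geq1$, then $\rate R\leq\rho$.
\item[(iii)] If $R'=R/J$ is a retract of $R$, then every $R'$-module $M$ satisfies
$$\tau_i^R(M)\ =\ \max_{h+j=i}\big(\tau_h^R(R')+\tau_j^{R'}(M)\big)\ .$$
If moreover $\rate R\leq2$, then $\rate R'\leq2$ and $\tau_j^R(J)\leq2j+1$ for all $j\geq0$.
\item[(iv)] Let $\omega$ map the monomials of a toric ring $R$ to a totally ordered abelian group, with $\omega(1)=0$ and $\omega(xy)\leq\omega(x)+\omega(y)$. Let $R^\omega$ have the same basis, with the product $xy$ replaced by zero whenever this inequality is strict. Then $\tau_i^R(K)\leq\tau_i^{R^\omega}(K)$.
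\end{enumerate}
\end{lemma}

\begin{proof}
For (i), split the sequence into short exact sequences.

For (ii), the change of rings spectral sequence, with second page $\Tor^R_i(K,K)\otimes\Tor_j^Q(R,K)$ and limit $\Tor^Q_{i+j}(K,K)$, gives
$$\tau_i^R(K)\ \leq\ \max\Big\{\tau_i^Q(K)\,,\ \max_{1\leq j<i}\big(\tau^R_{i-j-1}(K)+\tau_j^Q(R)\big)\Big\}\ .$$
The claim follows by induction on $i$.

For (iii), let $F$ be the minimal free resolution of $M$ over $R'$, and $G$ that of $R'$ over $R$. Then $F\otimes_{R'}G$ is a minimal complex of free $R$-modules, quasi-isomorphic to $F$ and hence to $M$. This gives the formula. With $M=K$ it shows that $\tau_i^{R'}(K)$ and $\tau_i^R(R')$ are at most $\tau_i^R(K)$. Finally, $\tau_j^R(J)=\tau_{j+1}^R(R')$.

For (iv), filter the reduced bar complex of $R$, which is finite dimensional in each degree, by total weight. The associated graded complex is the reduced bar complex of $R^\omega$.
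\end{proof}

Taking for $Q$ the polynomial ring $S$ in (ii), we get
\begin{equation}\label{Criterion}
\tau_p(R)\leq2p+1\ \mbox{ for all }p\geq1\quad\Longrightarrow\quad\rate R\leq2\ .
\end{equation}

Our first operation cuts a polytope by a hyperplane. Such subdivisions were used for Gr\"obner bases of transportation polytopes in \cite{HP}. We shall cut an unbounded number of times, so it is essential that a cut loses nothing. Call a lattice polytope {\em normal} if it satisfies the conclusion of Proposition \ref{IDP}.

\begin{lemma}\label{Cut}
Let a hyperplane $\varphi(x)=c$ cut a normal polytope $P$ into nonempty normal lattice polytopes $P^+$ and $P^-$. If $K[P^+]$ and $K[P^-]$ have rate at most $2$, then so does $K[P]$.
\end{lemma}

\begin{proof}
Give the monomial $X^aY^n$ the weight $\omega:=|\varphi(a)-nc|$. By Lemma \ref{Standard}(iv) it suffices to treat $Q:=K[P]^\omega$. Sorting the monomials by the sign of $\varphi(a)-nc$ gives
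$$Q=R^0\oplus J^+\oplus J^-\ ,\qquad J^+J^-=0\ ,\qquad R^\pm:=R^0\oplus J^\pm=K[P^\pm]\ .$$
Here $R^\pm=Q/J^\mp$ is a retract of $Q$, and $R^0=R^\pm/J^\pm$ is a retract of $R^\pm$. By Lemma \ref{Standard}(iii), the latter gives $\tau_j^{R^\pm}(J^\pm)\leq2j+1$.

We show by induction that $\tau_i^Q(R^\pm)\leq2i-1$ for $i\geq1$. Since $J^\mp$ is a module over $R^\mp=Q/J^\pm$, Lemma \ref{Standard}(iii) gives
$$\tau_i^Q(R^\pm)=\tau_{i-1}^Q(J^\mp)=\max_{h+j=i-1}\big(\tau_h^Q(R^\mp)+\tau_j^{R^\mp}(J^\mp)\big)\leq\max_{h+j=i-1}(2h+2j+1)=2i-1\ .$$
One more application gives $\tau_i^Q(K)=\max_{h+j=i}(\tau_h^Q(R^+)+\tau_j^{R^+}(K))\leq2i-1$ for $i\geq1$.
\end{proof}

The next lemma serves both for gluing and for programs with several types. It is a multigraded analogue of the bounds of \cite{ABH} on powers of the maximal ideal. We write $|\alpha|$ for the coordinate sum of $\alpha\in\Z_+^r$.

\begin{lemma}\label{Truncate}
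Let $R$ be an algebra of rate at most $2$ with an additional, compatible grading by $\Z_+^r$. For $\alpha\in\Z_+^r$ let $R_{\geq\alpha}$ be the ideal formed by the components of multidegree at least $\alpha$. Then $\tau_j^R(R_{\geq\alpha})\leq|\alpha|+2j$ for all $j\geq0$.
\end{lemma}

\begin{proof}
We use induction on $|\alpha|$, the case $\alpha=0$ being trivial. Let $\epsilon$ be the $h$-th unit vector. The ideal $J:=R_{\geq\epsilon}$ is the kernel of the retraction onto the sum of the components whose multidegree has $h$-th coordinate zero. So $\tau_j^R(J)\leq2j+1$.

Let $F$ be the minimal multigraded free resolution of $R_{\geq\alpha}$. Each basis element $y$ of $F_i$ has a multidegree $\beta\geq\alpha$, and by induction has degree at most $|\alpha|+2i$. Keeping only the components of multidegree at least $\alpha+\epsilon$ turns $F$ into a resolution of $R_{\geq\alpha+\epsilon}$. The summand $Ry$ is unchanged if $\beta_h>\alpha_h$, and becomes $Jy$ if $\beta_h=\alpha_h$. By Lemma \ref{Standard}(i),
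$$\tau_j^R(R_{\geq\alpha+\epsilon})\ \leq\ \max_{0\leq i\leq j}\big(|\alpha|+2i+2(j-i)+1\big)\ =\ |\alpha|+1+2j\ .\qedhere$$
\end{proof}

For multigraded vector spaces put $M\circ N:=\bigoplus_\beta M_\beta\otimes N_\beta$. This operation is exact in each argument. On rings it is the toric fiber product of Sullivant \cite{Sul}. The next proof adapts the method used for Koszul diagonal subalgebras in \cite{CHTV}.

\begin{lemma}\label{Glue}
Let $R'$ and $R''$ be $\Z_+^r$-graded algebras whose generators of degree one have unit vectors as multidegrees. If both have rate at most $2$, then so does $R:=R'\circ R''$.
\end{lemma}

\begin{proof}
Pairing generators of equal multidegree shows that $R$ is generated in degree one. For $\alpha,\beta\in\Z_+^r$ consider the $R$-module $M(\alpha,\beta):=R'(-\alpha)\circ R''(-\beta)$. We claim that if $\alpha\geq\beta$ or $\alpha\leq\beta$, then
\begin{equation}\label{Shifted}
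\tau_j^R(M(\alpha,\beta))\ \leq\ \max\{|\alpha|,|\beta|\}+2j\ .
\end{equation}
We use induction on $j$. By symmetry and a shift of degrees we may assume $\beta=0$, so that the module equals $R'(-\alpha)\circ R''_{\geq\alpha}$. Apply $R'(-\alpha)\circ{}$ to the minimal free resolution of $R''_{\geq\alpha}$. By Lemma \ref{Truncate}, this resolves $M(\alpha,0)$ by modules $C_i$ which are direct sums of modules $M(\alpha,\mu)$ with $\mu\geq\alpha$ and $|\mu|\leq|\alpha|+2i$. For $i=0$ this forces $\mu=\alpha$, so $C_0$ is free with generators of degree $|\alpha|$. For $1\leq i\leq j$, induction gives $\tau^R_{j-i}(C_i)\leq|\alpha|+2j$. So (\ref{Shifted}) follows from Lemma \ref{Standard}(i).

Now apply ${}\circ R''$ to the minimal free resolution of $K$ over $R'$. This resolves $K\circ R''=K$. The term in position $0$ is $R$, and the term in position $i\geq1$ is a direct sum of modules $M(\alpha,0)$ with $|\alpha|\leq2i-1$. By (\ref{Shifted}) and Lemma \ref{Standard}(i), $\tau_j^R(K)\leq2j-1$ for $j\geq1$.
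\end{proof}

\section{Decomposition}

It is convenient to work without coordinates, as in \cite{DG}. A {\em unimodular system} on a lattice $\Lambda$ is a finite family $U$ of integer linear functionals which spans the dual space, and in which every basis of that space is a basis of the dual lattice. The matrix of $U$ with respect to such a basis is totally unimodular. A {\em $U$-polytope} is a nonempty set
$$\{x\in\Lambda\otimes\R\ :\ l_\varphi\leq\varphi(x)\leq u_\varphi\,,\ \varphi\in U\}$$
with integer bounds. Up to lattice isomorphism these are exactly the polytopes of Theorem \ref{Main}. In one direction, let $U$ consist of the rows of $A$ and of the identity matrix. In the other, use the values $\varphi(x)$ as coordinates. In particular, $U$-polytopes are normal.

Call $U$ {\em good} if the ring of every $U$-polytope has rate at most $2$. We must show that all unimodular systems are good. A spanning subfamily of a good system is good, since redundant bounds can be added. A {\em cell} of $U$ is a full-dimensional $U$-polytope with $u_\varphi=l_\varphi+1$ for all $\varphi$.

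\begin{lemma}\label{Cells}
If the ring of every cell of $U$ has rate at most $2$, then $U$ is good.
\end{lemma}

\begin{proof}
We treat a $U$-polytope $P$ by induction on $\sum_\varphi(u_\varphi-l_\varphi)$. If $l_\varphi<c<u_\varphi$ for some $\varphi$ and some integer $c$, cut $P$ by $\varphi(x)=c$. Either one part is empty and the other is $P$, or Lemma \ref{Cut} applies. If there is no such $c$, then $P$ is a face of the cell containing a small generic perturbation of a point in its relative interior. The ring of a face is a retract, so Lemma \ref{Standard}(iii) applies.
\end{proof}

For $k=0,1,2$ let $U_0$ be the system $\emptyset$, $\{\xi_1\}$, or $\{\xi_1,\xi_2,\xi_1+\xi_2\}$, respectively, where the $\xi_j$ are the coordinates of $\Z^k$. For $i=1,2$ let $U_i$ be a unimodular system on $\Lambda_i$, and let $\pi_i:\Lambda_i\to\Z^k$ be a surjection that pulls $U_0$ back to a subfamily of $U_i$. The {\em amalgam} is the family $U_1\cup U_2$ on the lattice
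$$\Lambda\ :=\ \{(x_1,x_2)\in\Lambda_1\times\Lambda_2\ :\ \pi_1x_1=\pi_2x_2\}\ .$$
The first assertion of the next lemma is known, and we include its short proof.

\begin{lemma}\label{Amalgam}
The amalgam is unimodular. If $U_1$ and $U_2$ are good, then so is the amalgam.
\end{lemma}

\begin{proof}
Let $B=B_1\uplus B_2$ be a basis with $B_i\subseteq U_i$, and let $x=(x_1,x_2)$ be a real point at which $B$ takes integer values. We must show that $x\in\Lambda$. Let $L_i\subseteq\Lambda_i\otimes\R$ be the common kernel of $B_i$. Since $B$ is a basis, $\pi_1-\pi_2$ maps $L_1\oplus L_2$ injectively to $\R^k$, and hence bijectively, by counting dimensions.

Each $\pi_iL_i$ is cut out by members of $U_0$. This is clear unless it is a line in the plane. In that case $L_i$ is spanned by a vector on which $U_i$ takes only the values $0,\pm1$, so one of $\xi_1,\xi_2,\xi_1+\xi_2$ vanishes on it. The members of $U_0$ vanishing on $L_i$ are integer combinations of $B_i$, so they are integer at $x$. Taken over both $i$ they contain a basis of $U_0$, and therefore all of $U_0$ is integer at $x$. As $\pi_i$ is injective on $L_i$, the family $B_i\cup U_0$ contains a basis of $U_i$. Hence $x_i\in\Lambda_i$.

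Now let $C$ be a cell of the amalgam. Its bounds on $U_i$ define a $U_i$-polytope $C_i$, and its bounds on $U_0$ define a point, a unit segment or a unimodular triangle $T\subset\R^k$. Every integer point of $nT$ is a sum of $n$ vertices of $T$, with uniquely determined multiplicities. These multiplicities grade $K[C_1]$ and $K[C_2]$ by $\Z_+^{k+1}$, and $K[C]=K[C_1]\circ K[C_2]$. The claim follows from Lemmas \ref{Glue} and \ref{Cells}.
\end{proof}

One exceptional system has to be examined by hand. For a triple $T\subset\{1,\dots,6\}$ put $x(T):=\sum_{i\in T}x_i$, and let
$$\Lambda\ :=\ \Big\{x\in\R^6\ :\ \sum_ix_i=0\,,\ x(T)\in\Z\ \mbox{for all triples }T\Big\}\ .$$
Complementary triples give opposite functionals, so up to sign there are ten. Let $\varphi_1,\dots,\varphi_5$ be those of $123,134,145,156,162$. The other five are $\varphi_{i-1}-\varphi_i+\varphi_{i+1}$, with indices modulo $5$. This is the usual totally unimodular representation of the matroid $R_{10}$.

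\begin{lemma}\label{Ten}
The system $R_{10}$ is good.
\end{lemma}

\begin{proof}
We first list the nonzero $x\in\Lambda$ with $|x(T)|\leq1$ for all $T$. Sort the coordinates decreasingly. The gaps $\delta_i:=x_i-x_{i+1}$ are nonnegative integers, and
$$2\ =\ 2x(123)\ =\ \delta_1+2\delta_2+3\delta_3+2\delta_4+\delta_5\ .$$
So, with $e_i$ the unit vectors and $\one$ their sum, the points in question are $\pm s_i$, $\pm q_{ij}$ and $r_{ij}$, where
$$s_i:=2e_i-\tfrac13\one\ ,\qquad q_{ij}:=e_i+e_j-\tfrac13\one\ ,\qquad r_{ij}:=e_i-e_j\qquad(i\neq j)\ .$$

Translate a cell $C$ so that it has a vertex at the origin. It is then given by $0\leq x(T)\leq1$ for $T\in\mathcal T$, where $\mathcal T$ contains exactly one triple of each complementary pair. Permute the coordinates so that some interior point is decreasing. Then $\mathcal T$ is closed under replacing an index by a smaller one.

The family $\mathcal T$ is determined by its members that avoid $1$. It cannot contain $246$, which would force $135$. It cannot contain both $236$ and $245$, since the latter forces $145$. This leaves six possibilities. Four are listed below. The other two, $\{234,235,245\}$ and $\{234,235,245,345\}$, turn into the second and the first when $x$ is negated and the order of its coordinates is reversed. One of the points above lies in $C$ if and only if all triples on which it equals $1$ belong to $\mathcal T$. This gives the right column.
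$$\begin{array}{l|l}
\mbox{members of $\mathcal T$ avoiding $1$}&\mbox{lattice points of $C$}\\ \hline
\mbox{none}&0,\ s_1,\ q_{1j},\ r_{1j}\quad(j=2,\dots,6)\\
234&0,\ q_{12},\ q_{13},\ q_{14},\ r_{15},\ r_{16},\ -q_{56}\\
234,\ 235&0,\ q_{12},\ q_{13},\ r_{16},\ -q_{46},\ -q_{56}\\
234,\ 235,\ 236&0,\ q_{12},\ q_{13},\ q_{23},\ -q_{45},\ -q_{46},\ -q_{56}
\end{array}$$
By Lemma \ref{Cells} and (\ref{Criterion}) it suffices to check that $\tau_p(K[C])\leq2p+1$ in each case. These rings have dimension $6$. So the third is a polynomial ring, and the second and fourth are cubic hypersurfaces, given by the relations
$$q_{12}+q_{13}+q_{14}=r_{15}+r_{16}+0\ ,\qquad q_{12}+q_{13}+q_{23}=-q_{45}-q_{46}-q_{56}\ .$$

The twelve lattice points of the first cell are $o\pm v_i$, where $o:=s_1/2$ and $v_i:=e_i-\frac16\one$. We show that $\tau_1\leq3$. To a multiset of $n$ of these points assign $\lambda\in\Z^6$, where $\lambda_i$ is the multiplicity of $o+v_i$ minus that of $o-v_i$. Multisets with the same $\lambda$ are connected by quadratic moves, which replace one antipodal pair by another. Two multisets with the same sum have vectors $\lambda$ and $\lambda-h\one$ for some integer $h$, say $h\geq1$. By convexity $\|\lambda-\one\|_1\leq n$. If $\lambda$ has $j$ positive entries, this reads $\|\lambda\|_1+6-2j\leq n$. So the first multiset contains $(n-\|\lambda\|_1)/2\geq3-j$ disjoint antipodal pairs. After quadratic moves it therefore contains $o+v_i$ for three distinct indices. Replacing these by $o-v_i$ for the other three indices preserves the sum and changes $\lambda$ to $\lambda-\one$. Induction on $h$ gives $\tau_1\leq3$.

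For $p\geq2$ we use duality. The interior lattice points of $nC$ are the lattice points of $s_1+(n-2)C$. By the theorems of Hochster and of Danilov and Stanley \cite[Theorem 6.3.5]{BH}, the ring is thus Gorenstein, with canonical module generated in degree $2$. Its minimal resolution over the polynomial ring in twelve variables is then self-dual of length $6$ and ends in degree $10$. So $(\Tor_p)_n$ is dual to $(\Tor_{6-p})_{10-n}$. For $p\leq5$ the latter vanishes unless $10-n\geq7-p$, because the ideal contains no linear forms. Hence $\tau_p\leq p+3\leq2p+1$ for $2\leq p\leq5$, while $\tau_6=10$.
\end{proof}

A system is {\em graphic} if it consists of the functionals $x_v-x_w$ on $\Z^V/\Z\one$ given by the edges of a connected graph on $V$. It is {\em cographic} if it consists of the arc coordinates on the lattice of integer circulations of a digraph. We use Seymour's theorem \cite{Sey} in the following form.

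\begin{proposition}\label{Seymour}
Up to lattice isomorphism and signs of its members, every unimodular system $U$ is graphic, cographic, $R_{10}$, or a spanning subfamily of an amalgam of two unimodular systems, each with fewer members than $U$.
\end{proposition}

Indeed, the matroid of $U$ is regular, and determines $U$ up to isomorphism and signs, since a totally unimodular signing is unique up to negating rows and columns \cite{Oxl}. By \cite{Sey}, this matroid is graphic, cographic, $R_{10}$, or a $(k+1)$-sum of two regular matroids with fewer elements, where $k\leq2$. In the last case represent the two parts by unimodular systems, signed so that their common elements form $U_0$. Their amalgam is unimodular. Deleting $U_0$ from it leaves a spanning subfamily, as $U_0$ contains no cocircuit of either part. Reduction modulo $2$ shows that this subfamily represents the given sum.

\vskip.2cm\noindent{\bf Theorem \ref{Main}}
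{\em Let $P$ be a nonempty polytope defined by a totally unimodular matrix and integer data. Then $\rate K[P]\leq2$. Consequently, (a) $K[cP]$ is Koszul for integers $c\geq2$, (b) $\tau_p(K[P])\leq3p$ for $p\geq1$, and (c) $K[cP]$ has property $N_c$ for integers $c\geq3$. Part (a) can fail for $c=1$, and for every $p$ some such $P$ attains equality in (b).}

\begin{proof}
A graphic system can be enlarged to that of the complete graph, loops and repeated edges being irrelevant. Setting one coordinate to zero, the cells of the latter are, up to translation and permutation, the unimodular simplex $0\leq x_1\leq\cdots\leq x_r\leq1$. Its ring is a polynomial ring, so graphic systems are good by Lemma \ref{Cells}. Cographic systems are good by Theorem \ref{Flows} and (\ref{Criterion}), and $R_{10}$ is good by Lemma \ref{Ten}. By Proposition \ref{Seymour}, Lemma \ref{Amalgam} and induction on the number of members, every unimodular system is good. So $\rate K[P]\leq2$.

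The ring $K[cP]$ is the $c$-th Veronese subring of $K[P]$. Parts (a), (b) and (c) now follow, in this order, from three theorems on an arbitrary algebra $R$. Its $c$-th Veronese subring is Koszul if $c\geq\rate R$, by \cite{Bac}. It satisfies
\begin{equation}\label{Slope}
\tau_p(R)\ \leq\ (\rate R+1)\,p\quad\mbox{for all }p\geq1\ ,
\end{equation}
by \cite[Main Theorem]{ACI}. And if $\tau_p(R)\leq cp$ for all $p\geq1$, then its $c$-th Veronese subring has property $N_c$, by \cite{BCR}.

For sharpness let $C$ be the fourth cell in the proof of Lemma \ref{Ten}. It is a pyramid: the functional $\varphi_1$ vanishes at its apex $0$ and equals $1$ at its six other lattice points. Put
$$P\ :=\ \Big\{(x^1,\dots,x^p)\in C^p\ :\ \sum_{j=1}^p\varphi_1(x^j)=1\Big\}\ .$$
Start with the graphic system $\{\xi_1,\dots,\xi_p,\sum_j\xi_j\}$ on $\Z^p$, and amalgamate it with $p$ copies of $R_{10}$, identifying $\xi_j$ with $\varphi_1$ of the $j$-th copy. The resulting system $U$ is unimodular by Lemma \ref{Amalgam}, and $P$ is a $U$-polytope. In a lattice point of $P$, one $x^j$ lies in the base of $C$ and all the others are zero. So $K[P]$ is the tensor product of $p$ copies of the ring of the base, a complete intersection of $p$ cubics. It is not Koszul, and $\tau_p(K[P])=3p$.
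\end{proof}

\section{Types}

We now allow $t$ types. As in \cite{OS}, adding up the bricks of each type leads to the {\em aggregated program}
\begin{equation}\label{Aggregate}
\Big\{y\in\Z^{dt}\ :\ \sum_{k=1}^ty^k=a\,,\ Ay^k=n_kb^k\,,\ n_kl^k\leq y^k\leq n_ku^k\,,\ k=1,\dots,t\Big\}\ ,
\end{equation}
whose constraint matrix is $A^{[t]}$.

\vskip.2cm\noindent{\bf Theorem \ref{Types}}
{\em Let $R$ be the toric ring of $t$ brick types over a totally unimodular matrix $A$, and let $\rho:=\max\{2,\gamma(A,t)\}$. Then $\rate R\leq\rho$, and $\tau_p(R)\leq(\rho+1)p$ for every $p\geq1$.}

\begin{proof}
Let $Q:=K[P_1]\otimes\cdots\otimes K[P_t]$. By Theorem \ref{Main} and the K\"unneth formula, $\rate Q\leq2$. The monomials of $Q$ are the tuples $(y,n_1,\dots,n_t)$ with $y^k\in n_kP_k\cap\Z^d$. Under the natural surjection $Q\to R$, those mapping to $X^aY_1^{n_1}\cdots Y_t^{n_t}$ correspond to the points of (\ref{Aggregate}). Grade $Q$ by $\Z_+^{2dt}$, assigning to a monomial its vector of slacks $y^k-n_kl^k$ and $n_ku^k-y^k$.

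Let the weight $\omega$ of a monomial of $R$ be the lexicographically least point of its aggregated program. This weight is subadditive. Moreover $R^\omega\cong Q/J$, where $J$ is the ideal spanned by the monomials whose $y$ is not least in its program. By Lemma \ref{Standard}(iv) it suffices to bound the rate of $Q/J$.

Let $\mathcal G$ be the set of lexicographically negative elements of the Graver basis of $A^{[t]}$. The difference of two points of (\ref{Aggregate}) is a sign-compatible sum of Graver basis elements. Hence $y$ is not least if and only if $y+h$ is feasible for some $h\in\mathcal G$. Feasibility of $y+h$ means that the slack vector of $y$ is at least $\alpha_h:=(h^-,h^+)$, the pair formed by the negative and positive parts of $h$. Therefore
$$J=\sum_{h\in\mathcal G}Q_{\geq\alpha_h}\ ,\qquad|\alpha_h|=\|h\|_1\leq\rho\ .$$

For $H\subseteq\mathcal G$ let $\alpha_H$ be the coordinatewise maximum of the $\alpha_h$ with $h\in H$, and let $\alpha_\emptyset:=0$. Form the Taylor complex with terms $C_i:=\bigoplus_{|H|=i}Q_{\geq\alpha_H}$, whose differentials are alternating sums of inclusions. At each monomial of $J$ it is the augmented chain complex of a nonempty simplex, and the other monomials occur only in $C_0=Q$. So it resolves $Q/J$. Since $|\alpha_H|\leq\rho|H|$, Lemmas \ref{Standard}(i) and \ref{Truncate} give
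$$\tau_j^Q(Q/J)\ \leq\ \max_{0\leq i\leq j}\big(\rho i+2(j-i)\big)\ =\ \rho j\ .$$
By Lemma \ref{Standard}(ii), $\rate Q/J\leq\rho$. The bound on $\tau_p(R)$ follows from (\ref{Slope}).
\end{proof}

\section{Tables}

The layers of one type are the integer points of a transportation polytope. Its matrix is the incidence matrix $A_{l,m}$ of the complete bipartite graph, and it is bounded, so redundant upper bounds can be added. The preceding results therefore apply.

\vskip.2cm\noindent{\bf Theorem \ref{Tables}}
{\em Let $\Delta$ be the solution complex of a feasible $l\times m\times n$ line-sum problem with $t$ types, and let $p\geq1$. If $t=1$ then $\tilde H_{p-1}(\Delta;K)=0$ for $n>2p+1$. For any $t$, the same holds for $n>cp$, where $c$ depends only on the two smallest of $l,m,t$.}

\begin{proof}
The first claim follows from (\ref{Betti}) and Theorem \ref{Flows}. The matrix $A_{l,m}^{[t]}$ computes the line-sums of $l\times m\times t$ tables, so $\gamma(A_{l,m},t)$ is symmetric in $l,m,t$. By \cite{SS}, for a fixed matrix $A$, the number of nonzero bricks in the Graver basis elements of $A^{[t]}$ is bounded independently of $t$, and hence so is $\gamma(A,t)$. Thus $\gamma(A_{l,m},t)$ is bounded in terms of any two of $l,m,t$. Now apply (\ref{Betti}) and Theorem \ref{Types}.
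\end{proof}

A move on $c$ layers splits into sign-compatible Graver basis elements for $l\times m\times c$ tables. So the case $p=1$ shows that for fixed $l$ and $t$, all tables with given line-sums are connected by moves whose $1$-norm is bounded independently of $m$ and $n$. The complicated Markov bases of \cite{DO1} thus require an unbounded number of types.

Bounding $t$ alone does not suffice. Take layers of size $(q+1)\times(q+1)$. Let one layer have row and column sums $(1,\dots,1,0)$, and let $q$ layers have row and column sums $(1,\dots,1,q-1)$. Let $g$ be the biadjacency matrix of a $2q$-cycle, bordered by entries $q-1$ and a zero corner. In each table the first layer is one of the two perfect matchings of the cycle, and each other layer holds one edge of the other matching. Passing between the two choices changes all $q+1$ layers, although $t=2$.

Theorem \ref{Main}(a) shows that a transportation polytope has a Koszul ring whenever its margins have a common divisor greater than one. This covers the magic squares of any order with any line-sum $c\geq2$. A toric ring is Koszul if and only if all intervals in the divisibility order on its monomials are Cohen--Macaulay \cite{PRS}. So, for instance, in a regular bipartite graph of even degree, the spanning regular subgraphs of even degree form a Cohen--Macaulay poset.

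For $4$-way tables even one type admits no absolute bound. By \cite{DO2}, the set of $3\times l\times m$ layers with suitable line-sums is affinely isomorphic to the set of integer points of any given rational polytope in standard form. What happens when only one side of the layers grows is not settled by our arguments, since the matrix of the layers is no longer totally unimodular.

\vskip.2cm\noindent{\bf Open problem.}
Is the rate of the toric ring of symmetric $3\times3\times m\times n$ line-sum tables bounded independently of $m$ and of the line-sums?

\end{document}
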